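# Boosted Density Estimation Unplugged

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cranko and Nock showed that a density built by exponentially reweighting with weak classifiers approaches its target geometrically in Kullback–Leibler divergence. Their proof uses a reverse Jensen inequality, power series estimates, a rescaling of the classifiers and two separate boosting regimes. We prove the theorem in a few lines, for the same algorithm, with none of these. The step size keeps every normalising constant at most one, so the divergence falls by a fixed amount in each round, and the geometric rate follows from Bernoulli's inequality. The proof needs the weak dominance assumption in the first round only, and it improves the rate by a factor of up to two, to an optimal constant.

## 1 Introduction

A classifier that tells a target distribution $P$ from a model $Q$ also suggests how to repair the model: move mass to where the classifier votes for $P$. Grover and Ermon (2018) iterate this step, and Cranko and Nock (2019) analyse the iteration as a boosting algorithm. The main theorem of the latter paper is that, under a weak learning assumption with edges $\gamma_P,\gamma_Q$ and a weak dominance assumption with constant $\Gamma$, classifiers bounded by $c^*$ produce models $Q_T$ with

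$$
\mathrm{KL}(P,Q_T)\le\left(1-\frac{\min\{2,\gamma_Q/c^*\}\,\gamma_P}{2(1+\Gamma)}\right)^{T}\mathrm{KL}(P,Q_0). \tag{1}
$$

We give a self-contained proof of (1) from three elementary facts: $\exp$ is convex, $\operatorname{artanh}x\ge x$ on $[0,1]$, and $1-Tr\le(1-r)^T$ for $r\in[0,1]$.

The paper is laid out as follows: in §2 we fix notation; in §3 we recall the algorithm and state our results, which contain (1); in §4 we test the bounds on a two-point space; and §5 concludes. There are two appendices: §A compares our argument with earlier ones, and §B contains the proofs.

### 1.1 Related work

To our knowledge the only previous proof of (1) is that of Cranko and Nock (2019). The closest later analyses concern variants of the algorithm. Husain, Cranko and Nock (2018) take step sizes set by a privacy budget and classifiers bounded by $\log 2$. They start from the exact expression for the one-round decrease of the divergence, which also underlies our proof, and bound it in two regimes. Soen, Husain and Nock (2023) take step sizes set by a fairness budget, and merge the two regimes by bringing in the variance of the classifier.

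Our tools are classical. Bounding a normaliser by a chord of the exponential is the standard analysis of AdaBoost (Freund and Schapire, 1997; Schapire and Singer, 1999), and an equivalent inequality is one of the ingredients in Cranko and Nock's own proof. Relative entropy is the usual potential for multiplicative weights (Freund and Schapire, 1999), and similar one-step bounds are used in maximum entropy estimation (Dudík, Phillips and Schapire, 2007). Our contribution is to show that a single application of the chord bound replaces the rest of the machinery behind (1), and that the geometric rate is a consequence of the additive one.

## 2 Preliminaries

Throughout, $P$ and $Q_0$ are probability measures on a measurable space $\mathcal X$, and $P\ll Q_0$ as in Cranko and Nock (2019). For $P\ll Q$ we write

$$
\mathrm{KL}(P,Q):=\mathbb E_P\log\frac{dP}{dQ}\in[0,\infty].
$$

A *classifier* is a measurable function $\mathcal X\to\mathbb R$, whose positive values are votes for $P$. The classifiers $c_1,\dots,c_T$ may be chosen adaptively. They satisfy $|c_t|\le c^*$ almost everywhere with respect to $Q_0$, where $c^*\in(0,\infty)$ is arbitrary.

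Recall that $\operatorname{artanh}x=\frac12\log\frac{1+x}{1-x}=x+\frac{x^3}{3}+\cdots$ for $|x|<1$. We set $\operatorname{artanh}1:=\infty$. All proofs are in §B.

## 3 Boosted density estimation

In round $t$ the classifier $c_t$ has two *edges*, both in $[-1,1]$:

$$
\mu_{P,t}:=\frac{\mathbb E_P[c_t]}{c^*},\qquad \mu_{Q,t}:=\frac{\mathbb E_{Q_{t-1}}[-c_t]}{c^*}.
$$

The algorithm of Cranko and Nock (2019, Algorithm 1) sets

$$
\alpha_t:=\min\left\{1,\frac1{2c^*}\log\frac{1+\mu_{Q,t}}{1-\mu_{Q,t}}\right\},\qquad
dQ_t:=\frac{e^{\alpha_tc_t}}{z_t}\,dQ_{t-1},\qquad
z_t:=\mathbb E_{Q_{t-1}}e^{\alpha_tc_t}. \tag{2}
$$

Each $Q_t$ has the same null sets as $Q_0$, so $P\ll Q_t$. It is convenient to measure the step by

$$
\theta_t:=\alpha_tc^*=\min\{c^*,\operatorname{artanh}\mu_{Q,t}\}. \tag{3}
$$

### 3.1 A general bound for one round

The update multiplies the density by $e^{\alpha_tc_t}$ and then normalises it. With the step (3), normalising can only raise the density.

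**Lemma 1.** *If $\mu_{Q,t}\ge0$, then $z_t\le1$ and*

$$
\mathrm{KL}(P,Q_t)\le\mathrm{KL}(P,Q_{t-1})-\theta_t\,\mu_{P,t}.
$$

The lemma applies whether or not $\alpha_t$ is clamped at $1$. In an unclamped round the guaranteed decrease is $\frac{\mu_{P,t}}2\log\frac{1+\mu_{Q,t}}{1-\mu_{Q,t}}$, twice that obtained by Cranko and Nock.

### 3.2 Convergence under weak learning assumptions

Both assumptions below are those of Cranko and Nock (2019, §3.2), stated one round at a time. Fix $\gamma_P,\gamma_Q\in(0,1]$ and $\Gamma>0$.

**Assumption 1 (Weak Learning Assumption, WLA).** In round $t$, $\mu_{P,t}\ge\gamma_P$ and $\mu_{Q,t}\ge\gamma_Q$.

**Theorem 2.** *If WLA holds in rounds $1,\dots,T$, then*

$$
\mathrm{KL}(P,Q_T)\le\mathrm{KL}(P,Q_0)-T\gamma_P\min\{c^*,\gamma_Q\}.
$$

The second assumption concerns the *error term* $\epsilon_t$, defined $P$-almost everywhere by $e^{c_t}=\epsilon_t\cdot dP/dQ_{t-1}$.

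**Assumption 2 (Weak Dominance Assumption, WDA).** In round $t$, $\frac1{c^*}\mathbb E_P\log\epsilon_t\ge-\Gamma$.

**Theorem 3 (main theorem).** *If WLA holds in rounds $1,\dots,T$ and WDA holds in round $1$, then*

$$
\mathrm{KL}(P,Q_T)\le(1-r)^T\,\mathrm{KL}(P,Q_0),\qquad\text{where}\quad r:=\frac{\min\{1,\gamma_Q/c^*\}\,\gamma_P}{1+\Gamma}.
$$

*In particular, (1) holds.*

Cranko and Nock assume WDA in every round, so their hypotheses imply ours. When $c^*\ge\gamma_Q$, our rate $r$ is exactly twice the rate in (1).

**Remark.** Cranko and Nock also state that WLA alone gives $\mathrm{KL}(P,Q_T)\le\varrho$ once

$$
T\ge2\cdot\frac{\mathrm{KL}(P,Q_0)-\varrho}{\gamma_P\gamma_Q}. \tag{4}
$$

Theorem 2 gives this whenever $c^*\ge\gamma_Q/2$. That covers the unclamped regime, from which they derive (4), because a single unclamped round forces $c^*\ge\operatorname{artanh}\mu_{Q,t}\ge\gamma_Q$. Some condition on $c^*$ is necessary for (4), as §4.2 shows. Here we read WLA as a hypothesis on the $T$ rounds performed, since by Theorem 2 it cannot hold forever when $\mathrm{KL}(P,Q_0)<\infty$. Theorem 3 needs no condition on $c^*$.

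## 4 Examples

The examples are not used in the proofs. Take $\mathcal X=\{-1,+1\}$, $T=1$ and

$$
c_1(x)=c^*x,\qquad P(\{+1\})=\frac{1+\gamma_P}2,\qquad Q_0(\{+1\})=\frac{1-\gamma_Q}2.
$$

Both inequalities of WLA are then equalities.

### 4.1 The constant in the rate is optimal

Let $\gamma_P=1$, $c^*=\frac12$ and $\gamma_Q=\gamma\le\tanh\frac12$. Then $\mathrm{KL}(P,Q_0)=\log\frac2{1-\gamma}$, and WDA holds with $\Gamma=2\,\mathrm{KL}(P,Q_0)-1>0$. Theorem 3 promises a decrease of $r\,\mathrm{KL}(P,Q_0)=\gamma$.

Since $\theta_1=\operatorname{artanh}\gamma$, the distribution $Q_1$ is uniform, and the actual decrease is $-\log(1-\gamma)$. The ratio of the two tends to $1$ as $\gamma\to0$. Hence $r$ cannot be replaced by $Cr$ for any absolute constant $C>1$.

### 4.2 Small classifiers need more rounds

Let $\gamma_P=\gamma_Q=\varrho=\frac12$ and $c^*=0.01$. Then $\mathrm{KL}(P,Q_0)=\frac12\log3\in(0.54,0.55)$, so $T=1$ satisfies (4). However, $dQ_1/dQ_0\le e^{2c^*}$, and so $\mathrm{KL}(P,Q_1)\ge\mathrm{KL}(P,Q_0)-0.02>\varrho$.

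## 5 Conclusion

Boosted density estimation converges because the edge on the model keeps the normaliser at most one, while the edge on the target raises the expected log-density. Weak dominance serves only to bound the initial divergence, which lets the additive rate be rewritten as a geometric one. We have treated exact edges, which is the setting of (1), and have not revisited Cranko and Nock's separate result for edges estimated from samples.

## References

Z. Cranko and R. Nock. Boosted density estimation remastered. In *ICML*, PMLR 97:1416–1425, 2019. Section and algorithm numbers refer to arXiv:1803.08178.

M. Dudík, S. J. Phillips and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, 8:1217–1260, 2007.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

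Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

A. Grover and S. Ermon. Boosted generative models. In *AAAI*, 2018.

H. Husain, Z. Cranko and R. Nock. Integral privacy for sampling. arXiv:1806.04819, 2018.

R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336, 1999.

A. Soen, H. Husain and R. Nock. Fair densities via boosting the sufficient statistics of exponential families. In *ICML*, 2023. arXiv:2012.00188.

## A Epilogue

The analyses of §1.1 can be compared through the identity

$$
\mathrm{KL}(P,Q_t)=\mathrm{KL}(P,Q_{t-1})-\alpha_t\mathbb E_Pc_t+\log z_t,
$$

since they differ in how they control $\log z_t$.

Cranko and Nock begin with Jensen's inequality, $\log z_t\le\alpha_t\log\mathbb E_{Q_{t-1}}e^{c_t}$. This trades the step actually taken for a full step, and it can lose the entire decrease. In the setting of §4 with $\gamma_P=\gamma_Q=\frac12$ and $c^*=\log16$, we have $\mathbb E_{Q_0}e^{c_1}>4=e^{\mathbb E_Pc_1}$, so the resulting bound shows no progress. To recover from this loss in unclamped rounds, they use:

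1. a reduction to "properly scaled" classifiers, for which $c^*$ is small;
2. a reverse Jensen inequality, phrased through Bregman information;
3. power series estimates for a Bregman divergence of the exponential;
4. a lemma comparing $\mathbb E_{Q_{t-1}}e^{c_t}$ with $z_t$, which rests on further scalar inequalities.

Only then do they bound $z_t$ by the chord inequality. Clamped rounds, where Jensen's inequality loses nothing, get a separate lemma and theorem, and that part of their argument is the closest to ours. We skip the initial use of Jensen's inequality, so all four items disappear. The two regimes also merge, because our bound on $z_t$ uses only $0\le\tanh\theta_t\le\mu_{Q,t}$.

The privacy and fairness analyses start from the identity directly, but use a case split at $\gamma_Q=\frac13$ and a variance term, respectively. Another natural shortcut is Hoeffding's lemma, which guarantees a decrease of $\theta_t(\mu_{P,t}+\mu_{Q,t})-\theta_t^2/2$. This is negative whenever $\theta_t>4$, which (3) permits, so it does not give (1) for all parameters. The chord bound is the first line of the usual proof of Hoeffding's lemma, and here it pays to stop at that line.

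## B Proofs of formal results

Write $K_t:=\mathrm{KL}(P,Q_t)$.

**Proof of Lemma 1.** Put $h:=c_t/c^*\in[-1,1]$ and $\theta:=\theta_t$, so that $\alpha_tc_t=\theta h$. By (3), $\theta\ge0$ and $\tanh\theta\le\mu_{Q,t}$. By convexity of $\exp$,

$$
e^{\theta h}\le\frac{1+h}2\,e^{\theta}+\frac{1-h}2\,e^{-\theta}=\cosh\theta+h\sinh\theta.
$$

Taking expectations under $Q_{t-1}$ gives

$$
z_t\le\cosh\theta-\mu_{Q,t}\sinh\theta\le\cosh\theta-\tanh\theta\,\sinh\theta=\frac1{\cosh\theta}\le1.
$$

Hence, by (2), $\log\frac{dP}{dQ_t}\le\log\frac{dP}{dQ_{t-1}}-\theta h$ holds $P$-almost everywhere. Taking expectations under $P$ gives $K_t\le K_{t-1}-\theta\mu_{P,t}$. ∎

**Proof of Theorem 2.** By (3), WLA and $\operatorname{artanh}x\ge x$, we have $\theta_t\mu_{P,t}\ge\gamma_P\min\{c^*,\gamma_Q\}$. Apply Lemma 1 for $t=1,\dots,T$. ∎

**Proof of Theorem 3.** By the definition of $\epsilon_1$ and WDA,

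$$
K_0=\mathbb E_Pc_1-\mathbb E_P\log\epsilon_1\le(1+\Gamma)\,c^*.
$$

Thus $K_0$ is finite and $rK_0\le\gamma_P\min\{c^*,\gamma_Q\}$. Since $0<r<1$, Theorem 2 and Bernoulli's inequality give

$$
K_T\le(1-Tr)\,K_0\le(1-r)^TK_0.
$$

Finally, $\min\{1,\gamma_Q/c^*\}\ge\frac12\min\{2,\gamma_Q/c^*\}$, which yields (1). ∎
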